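\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{A Strongly Convergent Nonlinear Conjugate Gradient Algorithm with Optimal Convex Rates for Non-Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ni and Zhang proposed a nonlinear conjugate gradient (NCG) method whose gradients tend to zero without a Lipschitz condition. Their theorem gives no rate. We add an orthogonality test and a correction direction to their method, keep its strong convergence, and obtain rates for every modulus of continuity $\omega$ of the gradient. For convex functions, the error after $k$ iterations is $O(Rk^{-1/2}\omega(Rk^{-3/2}))$, where $R$ bounds the distance to the solutions. This is optimal for every concave $\omega$, whereas the error of the original method can be of order $\omega(1/k)$. For nonconvex functions we obtain a corresponding bound for Goldstein stationarity. The algorithm needs no knowledge of $\omega$, $R$ or the target accuracy. Its correction steps use a Wolfe search with a modified reference slope. If arbitrary standard Wolfe steps are used instead, the only loss is a logarithm in the argument of $\omega$.
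\end{abstract}

\noindent\textbf{Keywords:} nonlinear conjugate gradient; Wolfe conditions; strong convergence; modulus of continuity; optimal rate

\section{Introduction}
We are concerned with the problem
\[
 \min f(x),\qquad x\in\mathbb R^n,
\]
for a continuously differentiable function $f$ that is bounded below. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. An NCG method starts from $d_0=-g_0$ and iterates
\begin{equation}\label{ncg}
 x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k .
\end{equation}
We put $s_k=\alpha_kd_k$, $y_k=g_{k+1}-g_k$ and $\Delta=f_0-\inf f$. We assume $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. Strong convergence means that $g_k\to0$.

Given a set $\Omega$ containing the iterates, we measure smoothness by
\[
 \omega(t)=\sup\{\|\nabla f(x)-\nabla f(y)\|:\ x,y\in\Omega,\ \|x-y\|\le t\}\in[0,\infty].
\]
A H\"older gradient has $\omega(t)\le Lt^\gamma$ with $0<\gamma\le1$, and a gradient bounded by $G$ has $\omega\le2G$. If $\Omega$ is bounded, then $\omega(t)\to0$ as $t\to0$.

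\subsection{The step length}
Fix $0<\rho<\sigma<1$. For a reference slope $0<\tau_k\le-\ip{g_k}{d_k}$, we accept any $\alpha_k>0$ with
\begin{align}
 f_{k+1}&\le f_k-\rho\alpha_k\tau_k,\label{w1}\\
 \ip{g_{k+1}}{d_k}&\ge-\sigma\tau_k.\label{w2}
\end{align}
The choice $\tau_k=-\ip{g_k}{d_k}$ gives the standard Wolfe conditions \cite{W69}. Conjugate subgradient methods \cite{L75,W75} use $\tau_k=\|d_k\|^2$.

\subsection{The search direction}
The classical convergence theorems for NCG, such as those of Gilbert and Nocedal \cite{GN} and Dai and Yuan \cite{DY}, assume a Lipschitz gradient. To avoid this assumption, Li, Ni and Zhang \cite{LNZ} introduced the modified Polak--Ribi\`ere--Polyak (MPRP) formula
\begin{equation}\label{mprp}
 \beta_k=\min\Big\{\max\{b_k,0\},\ \frac{\kappa\|g_{k+1}\|}{\|d_k\|}\Big\},\qquad
 b_k=\frac{\ip{g_{k+1}}{y_k}}{\|g_k\|^2}-\frac{\nu\|y_k\|^2\ip{g_{k+1}}{d_k}}{\|g_k\|^4},
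\end{equation}
where $\nu>1/4$ and $\kappa>0$. Its directions are \emph{adequate}: they are nonzero and, for a fixed $\mu\in(0,1]$,
\begin{equation}\label{angle}
 \ip{g_k}{d_k}\le-\mu\|g_k\|\|d_k\|.
\end{equation}
Their main result \cite[Theorem 4.2]{LNZ} asserts that adequate directions and standard Wolfe steps give strong convergence. Its proof needs uniform Taylor remainders, so a hypothesis such as $\omega(t)\to0$ must be added, as in the classical form of the theorem \cite[Section 2.5]{F}. Section \ref{sec:uc} shows that the assertion is false without one.

Much more is known about rates for other kinds of method. For convex functions with H\"older gradient, the optimal order is $k^{-(1+3\gamma)/2}$ \cite{NN,GuN}. Nesterov's universal method \cite{N15} and its line search version \cite{NGGD} attain it when given the target accuracy, and parameter-free methods are developed in \cite{Lan,JTZ}. Within the NCG family, Karimi and Vavasis \cite{KV12,KV21} obtain accelerated rates for Lipschitz gradients, using subspace minimization or accelerated gradient steps as a safeguard.

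For nonconvex functions with little smoothness, the usual measure is that of Goldstein \cite{G77},
\[
 \chi_\delta(x)=\dist\big(0,\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big).
\]
A point with $\chi_\delta\le\varepsilon$ can be found with $O(\Delta G^2\delta^{-1}\varepsilon^{-3})$ sampling steps or line searches, up to logarithms \cite{Z20,KL,J23}. See \cite{PF} for a parameter-free method, \cite{Ko} for a lower bound of this order, and \cite{CMO} for better bounds when the gradient is Lipschitz.

\subsection{Our contribution}
We give one algorithm that follows MPRP until an orthogonality test fails, and then searches along one additional stored vector. With the first of our two line search options, it has the following properties.
\begin{itemize}
\item It is strongly convergent whenever $\omega(t)\to0$, with an explicit bound on the total number of iterates with $\|g_k\|>\varepsilon$ (Theorem \ref{main}).
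\item For convex $f$ it satisfies $f_k-\min f=O(Rk^{-1/2}\omega(Rk^{-3/2}))$ (Theorem \ref{convex}). For every concave modulus, this is optimal among methods that move in the span of their gradients, and it improves on the worst case of MPRP by a factor of order at least $\sqrt k$ (Section \ref{sec:ex}).
\item For nonconvex $f$ it satisfies a Goldstein bound for all $\omega,\delta,\varepsilon$ at once (Theorem \ref{main}). For a H\"older gradient, the number of iterations is
\begin{equation}\label{holder}
 O\Big(\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\big(1+Q^{2/(1+3\gamma)}\big)\Big),\qquad Q=\frac{L\delta^\gamma}{\varepsilon}.
\end{equation}
The usual analysis of the gradient method gives $Q^{1/\gamma}$ here. The bound of \cite{Z20} gives $Q^2$, even if $G$ is replaced by $L\delta^\gamma$.
\end{itemize}
The second option allows arbitrary standard Wolfe steps, as in \cite{LNZ}, at a logarithmic cost. We know of no earlier NCG method with the optimal convex rate for $0<\gamma<1$, and of no earlier method of any kind with the bound \eqref{holder} in that range.

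Section \ref{sec:dir} defines the directions, and Section \ref{sec:ls} treats the line search and the restart rule. The theorems are proved in Section \ref{sec:conv}. Section \ref{sec:ex} contains examples and lower bounds, and Section \ref{sec:end} concludes.

\section{The corrected search direction}\label{sec:dir}
We first recall why MPRP can be resumed after a step in any direction.

\begin{lemma}[{\cite[Lemma 2.1]{LNZ}}]
For any $d_k\neq0$, the direction $d_{k+1}$ given by \eqref{ncg} and \eqref{mprp} is adequate with $\mu=\frac{4\nu-1}{4\nu(1+\kappa)}$.
\end{lemma}
\begin{proof}
With $v=\ip{g_{k+1}}{d_k}y_k/\|g_k\|^2$ we have
$b_k\ip{g_{k+1}}{d_k}=\ip{g_{k+1}}{v}-\nu\|v\|^2\le\|g_{k+1}\|^2/(4\nu)$.
Since $\beta_k=\lambda b_k$ for some $\lambda\in[0,1]$, it follows that $\ip{g_{k+1}}{d_{k+1}}\le-(1-\frac1{4\nu})\|g_{k+1}\|^2$. Also $\|d_{k+1}\|\le(1+\kappa)\|g_{k+1}\|$.
\end{proof}

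Alongside the iterates we maintain a short convex combination $p_k$ of past gradients. Its update is due to Lemar\'echal and Wolfe \cite{L75,W75}, and the next lemma is a form of their basic estimate.

\begin{lemma}\label{short}
Let $p'$ be the shortest vector on the segment $[p,g]$.
\begin{enumerate}
\item[(a)] We have $\|p'\|\le\min\{\|p\|,\|g\|\}$ and $\ip{g}{p'}\ge\|p'\|^2$. The last inequality is an equality if $p'\ne p$.
\item[(b)] If $\ip{g}{p}\le\sigma\|p\|^2$ and $p'\ne0$, then $\|p'\|^{-2}\ge\|p\|^{-2}+(1-\sigma)^2\|g\|^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The norm bound is immediate. Write $p'=\lambda g+(1-\lambda)p$. By minimality, $\ip{g-p'}{p'}$ and $\ip{p-p'}{p'}$ are nonnegative. Their combination with weights $\lambda,1-\lambda$ is zero, so the first vanishes if $\lambda>0$.

(b) Put $V=\|p\|^{-2}$ and $w=(1-\sigma)\|g\|^{-2}$. Then $\|Vp+wg\|^2\le V+w+\sigma w$. Since $(Vp+wg)/(V+w)$ lies on the segment,
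\[
 \|p'\|^{-2}\ge\frac{(V+w)^2}{V+w+\sigma w}\ge V+w-\sigma w.\qedhere
\]
\end{proof}

We use two kinds of step. An \emph{adequate step} has any direction satisfying \eqref{angle}, for example the MPRP direction, and a standard Wolfe step length. A \emph{correction step} has $d_k=-p_k$. For correction steps we fix one of two options, together with a sequence $\ell_m$, $m\ge1$:
\begin{align*}
 &\text{(M) modified slope:}&\tau_k&=\|p_k\|^2,&\ell_m&=1;\\
 &\text{(S) standard slope:}&\tau_k&=\ip{g_k}{p_k},&\ell_m&=2+\log_{1/\sigma}(m^{3/2}).
\end{align*}
We call step $k$ \emph{productive} if it passes the test
\begin{equation}\label{prod}
 \ip{g_{k+1}}{p_k}\le\sigma\|p_k\|^2 .
\end{equation}
The iterations are grouped into cycles, as in Algorithm \ref{alg:cycle}.

\begin{algorithm}[ht]
\caption{A cycle of length $m$ starting at index $a$}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE Set $\Gamma_a=0$ and $p_a=g_a$.
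\FOR{$k=a,\dots,a+m-1$}
\STATE If $k>a$, let $p_k$ be the shortest vector on $[p_{k-1},g_k]$.
\STATE If $\|g_k\|>\Gamma_k$ or $p_k=0$, call $k$ a \emph{checkpoint} and set $\Gamma_{k+1}=2\|g_k\|$. Otherwise set $\Gamma_{k+1}=2^{-1/(4\ell_m)}\Gamma_k$.
\STATE If $k$ is a checkpoint, or if step $k-1$ was adequate and productive, take an adequate step. Otherwise take a correction step.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first index of a cycle is always a checkpoint. By Lemma \ref{short}(a), correction steps have $0<\tau_k\le-\ip{g_k}{d_k}$ under both options. The same lemma, with \eqref{w1} and \eqref{angle}, shows that every step satisfies
\begin{equation}\label{descent}
 f_k-f_{k+1}\ge\rho\mu\|p_k\|\|s_k\|.
\end{equation}

As long as all steps are productive, no correction is made. In particular, whenever MPRP reproduces linear conjugate gradients on a quadratic, so does our method with MPRP directions, because the gradients are then mutually orthogonal.

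The principle that gradient steps and orthogonality to accumulated gradients together yield acceleration is due to Nemirovski and Yudin \cite{NY}, who enforce the orthogonality by minimizing over a plane. Karimi and Vavasis \cite{KV12} monitor such a property along an NCG run and repair it by subspace minimization. Here the repair uses only inexact line searches. The decaying threshold $\Gamma_k$ ties every gradient to an earlier adequate step, while limiting how often a repair is interrupted.

\section{The line search and the cycle lengths}\label{sec:ls}
The usual bracketing argument, used also in \cite[Lemma 4.1]{LNZ}, covers both options.

\begin{lemma}
If $0<\tau_k\le-\ip{g_k}{d_k}$, bisection finds a step satisfying \eqref{w1} and \eqref{w2} in finitely many trials.
\end{lemma}
\begin{proof}
Let $\psi(\alpha)=f(x_k+\alpha d_k)$. The value $\alpha'=0$ satisfies \eqref{w1} and violates \eqref{w2}. Since $f$ is bounded below, doubling finds an $\alpha''>0$ violating \eqref{w1}. If the midpoint is not acceptable, it replaces $\alpha''$ when it violates \eqref{w1}, and replaces $\alpha'$ otherwise. Every bracket thus satisfies
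\[
 \psi(\alpha'')-\psi(\alpha')>-\rho\tau_k(\alpha''-\alpha'),\qquad\psi'(\alpha')<-\sigma\tau_k.
\]
By the mean value theorem, $\psi'$ varies by more than $(\sigma-\rho)\tau_k$ on every bracket. As $\psi'$ is uniformly continuous on the first bracket, the process stops.
\end{proof}

The best cycle length depends on unknown quantities, so Algorithm \ref{alg:main} selects it from the observed decrease of $f$. For other adaptive restart schemes, see \cite{RG,WG}.

\begin{algorithm}[ht]
\caption{The corrected MPRP method}\label{alg:main}
\begin{algorithmic}[1]
\FOR{epochs $j=0,1,2,\dots$}
\STATE Give each length $m\in\{1,2,4,\dots,2^j\}$ the score $+\infty$.
\WHILE{the epoch contains fewer than $4\cdot2^j$ iterations}
\STATE Choose a length $m$ of highest score and run Algorithm \ref{alg:cycle} from the current index $a$.
\STATE Replace the score of $m$ by $(f_a-f_{a+m})/m$.
\ENDWHILE
\ENDFOR
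\end{algorithmic}
\end{algorithm}

Let $k_j$ be the first index of epoch $j$. That epoch has between $4\cdot2^j$ and $5\cdot2^j$ iterations, so
\begin{equation}\label{kj}
 4(2^j-1)\le k_j\le5(2^j-1).
\end{equation}

\begin{lemma}\label{epoch}
For each $m\in\{1,2,4,\dots,2^j\}$, epoch $j$ contains a cycle of length $m$ that decreases $f$ by at most $m2^{-j-1}(f_{k_j}-f_{k_{j+1}})$.
\end{lemma}
\begin{proof}
Untried lengths have priority and the lengths sum to less than $2^{j+1}$, so each is tried. Let $\theta$ be the least decrease per iteration among the cycles of length $m$ in the epoch.

Consider any cycle that is not the last of its own length in the epoch. Its score is later selected as the highest one. At that moment the score of $m$ is at least $\theta$, so this cycle decreased $f$ by at least $\theta$ per iteration. Such cycles contain at least $4\cdot2^j-2^{j+1}=2^{j+1}$ iterations in total. Hence $2^{j+1}\theta\le f_{k_j}-f_{k_{j+1}}$.
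\end{proof}

\section{Convergence of the algorithm}\label{sec:conv}
In this section, $C,C_1,C_2$ denote constants depending only on $\rho,\sigma,\mu$, and $C$ may change from line to line. Put
\[
 \varphi_m(\delta)=\frac1{\sqrt m}\,\omega\Big(\frac{\ell_m\delta}{m^{3/2}}\Big).
\]
The two lemmas below concern one cycle, with indices $a,\dots,b=a+m-1$ and decrease $F=f_a-f_{a+m}$.

\begin{lemma}\label{grad}
Let $t>0$ with $\omega(t)<\infty$, and let $C_1=3/((1-\sigma)\mu)$. If $r$ is the latest checkpoint with $r\le k$, then
\begin{equation}\label{point}
 \|g_k\|\le C_1\omega(t)+3\cdot2^{-(k-r)/(4\ell_m)}\,\frac{f_r-f_{r+1}}{\rho\mu t}.
\end{equation}
Consequently,
\begin{equation}\label{sum}
 \sum_{k=a}^b\big(\|g_k\|-C_1\omega(t)\big)_+\le\frac{24\ell_mF}{\rho\mu t}.
\end{equation}
\end{lemma}
\begin{proof}
Step $r$ is adequate. If $\|s_r\|\le t$, then \eqref{w2} and \eqref{angle} give
\[
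 (1-\sigma)\mu\|g_r\|\le\ip{y_r}{d_r}/\|d_r\|\le\omega(t).
\]
If $\|s_r\|>t$, then \eqref{w1} gives $f_r-f_{r+1}\ge\rho\mu t\|g_r\|$. In both cases
\[
 \|g_r\|\le\frac{\omega(t)}{(1-\sigma)\mu}+\frac{f_r-f_{r+1}}{\rho\mu t}.
\]
Let $q=2^{-1/(4\ell_m)}$. For $k>r$ we have $\|g_k\|\le\Gamma_k=2q^{k-r-1}\|g_r\|$. Since $2/q\le3$, the bound $\|g_k\|\le3q^{k-r}\|g_r\|$ holds for $k\ge r$, and \eqref{point} follows. To get \eqref{sum}, sum over $k$ and use $\sum_{i\ge0}q^i\le8\ell_m$, which follows from $1-2^{-x}\ge x/2$ on $[0,1]$.
\end{proof}

The key estimate is that $p_b$ is shorter than the average gradient of the cycle by a factor of order $\sqrt m$.

\begin{lemma}\label{key}
Let $T=\sum_{k=a}^b\|g_k\|$. Then $\|p_b\|\le CTm^{-3/2}$. Consequently, for every $\delta>0$,
\begin{equation}\label{cycle}
 \|p_b\|\le C\big(\varphi_m(\delta)+F/\delta\big).
\end{equation}
\end{lemma}
\begin{proof}
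Choose $m_0$, depending only on $\sigma$, such that
\begin{equation}\label{m0}
 1+\ell_m\big(1+\tfrac32\log_2m\big)\le m/4\qquad\text{for all }m\ge m_0.
\end{equation}
Lemma \ref{short}(a) gives $\|p_b\|\le T/m$, which proves the first claim for $m<m_0$. We may therefore assume that $m\ge m_0$ and $\|p_b\|>Tm^{-3/2}$. Then
\begin{equation}\label{range}
 0<\|p_b\|\le\|p_k\|\le\|g_k\|\le m^{3/2}\|p_b\|\qquad(a\le k\le b).
\end{equation}

We first bound the number $N$ of checkpoints. As no $p_k$ vanishes, consecutive checkpoints $r<r'$ satisfy
\[
 \|g_{r'}\|>\Gamma_{r'}\ge2^{1-(r'-r)/(4\ell_m)}\|g_r\|.
\]
Multiplying these inequalities and using \eqref{range}, we obtain
\begin{equation}\label{N}
 N\le1+\frac m{4\ell_m}+\frac32\log_2m.
\end{equation}

Next we count unproductive steps. Divide the cycle into $N$ blocks, each beginning at a checkpoint. A block consists of adequate steps, of which only the last can be unproductive, followed by a possibly empty string of correction steps. Under (M), every correction step is productive by \eqref{w2}.

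Under (S), put $u_k=\ip{g_k}{p_k}/\|p_k\|^2$, so that $1\le u_k\le m^{3/2}$. A correction step satisfies
\[
 \ip{g_{k+1}}{p_k}\le\sigma u_k\|p_k\|^2,
\]
so it is productive if $u_k=1$. Let $k<b$ be a correction step. If $p_{k+1}\ne p_k$, then $u_{k+1}=1$ by Lemma \ref{short}(a). If $p_{k+1}=p_k$, then $u_{k+1}\le\sigma u_k$. Thus $u_{k+1}\le\max\{1,\sigma u_k\}$, and a string contains at most $\lceil\log_{1/\sigma}m^{3/2}\rceil\le\ell_m-1$ unproductive steps.

Under either option, then, each block contains at most $\ell_m$ unproductive steps. By \eqref{m0} and \eqref{N}, the set $P$ of productive steps $k<b$ has
\[
 |P|\ge m-1-\ell_mN\ge m/2.
\]
The norms $\|p_k\|$ do not increase, so Lemma \ref{short}(b) and Jensen's inequality give
\[
 \frac1{\|p_b\|^2}\ge\sum_{k\in P}\frac{(1-\sigma)^2}{\|g_{k+1}\|^2}
 \ge\frac{(1-\sigma)^2|P|^3}{T^2}\ge\frac{(1-\sigma)^2m^3}{8T^2}.
\]
This proves the first claim. By \eqref{sum}, $T\le C_1m\omega(t)+24\ell_mF/(\rho\mu t)$ for every $t>0$. Taking $t=\ell_m\delta m^{-3/2}$ gives \eqref{cycle}.
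\end{proof}

We can now state the main results. They hold under either option, for every choice of adequate directions and admissible step lengths.

\begin{theorem}\label{main}
Let $f$ be continuously differentiable and bounded below, and let $\{x_k\}$ be generated by Algorithm \ref{alg:main}. Then $f_k$ decreases and converges, and the following hold.
\begin{enumerate}
\item[(i)] If $\omega(t)\to0$ as $t\to0$, then $g_k\to0$. In particular, $g_k\to0$ if the iterates are bounded.
\item[(ii)] Let $t,\varepsilon>0$ with $2C_1\omega(t)\le\varepsilon$. For every $K\ge1$, at most $C\ell_K\Delta/(t\varepsilon)$ indices $k<K$ have $\|g_k\|>\varepsilon$.
\item[(iii)] Let $\delta,\varepsilon>0$, and let $m\in\{1,2,4,\dots\}$ satisfy $\varphi_m(\delta)\le\varepsilon$. Then $\chi_\delta(x_k)\le C\varepsilon$ for some
\[
 k\le20m\Big(1+\frac\Delta{\delta\varepsilon}\Big).
\]
\end{enumerate}
\end{theorem}
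\begin{proof}
The values $f_k$ decrease by \eqref{w1} and are bounded below.

(i) Each cycle starts with a checkpoint, so the index $r$ in \eqref{point} tends to infinity with $k$. Hence $f_r-f_{r+1}\to0$, and $\limsup_k\|g_k\|\le C_1\omega(t)$ for every $t>0$. If the iterates are bounded, take for $\Omega$ a ball containing them.

(ii) By \eqref{kj}, a cycle that starts before index $K$ has length at most $K$. Sum \eqref{sum} over these cycles. Each index with $\|g_k\|>\varepsilon$ contributes at least $\varepsilon/2$, and the decreases add up to at most $\Delta$.

(iii) We claim that every cycle satisfies
\begin{equation}\label{gold}
 \chi_\delta(x_a)\le C\big(\varphi_m(\delta)+F/\delta\big).
\end{equation}
Recall that $p_k$ is a convex combination of $g_a,\dots,g_k$. If $x_a,\dots,x_b$ all lie within distance $\delta$ of $x_a$, then $\chi_\delta(x_a)\le\|p_b\|$ and \eqref{cycle} applies. Otherwise let $x_e$ be the first of them that does not. Then $\|p_k\|\ge\chi_\delta(x_a)$ for $a\le k<e$, and \eqref{descent} gives
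\[
 F\ge\rho\mu\,\chi_\delta(x_a)\sum_{k=a}^{e-1}\|s_k\|\ge\rho\mu\delta\,\chi_\delta(x_a).
\]
This proves \eqref{gold}.

Now take the least $j$ with $2^j\ge m(1+\Delta/(\delta\varepsilon))$. By Lemma \ref{epoch}, epoch $j$ contains a cycle of length $m$ with $F\le\delta\varepsilon$. Its first index satisfies $\chi_\delta(x_a)\le C\varepsilon$ and $a<k_{j+1}\le10\cdot2^j\le20m(1+\Delta/(\delta\varepsilon))$.
\end{proof}

For a H\"older gradient, $\varphi_m(\delta)\le L\delta^\gamma\ell_m^\gamma m^{-(1+3\gamma)/2}$. Part (iii) then gives \eqref{holder} under (M), and the same bound with at most an extra factor $O(\log(2+Q))$ under (S). For a gradient bounded by $G$, it gives $O((1+G^2/\varepsilon^2)(1+\Delta/(\delta\varepsilon)))$ under both options.

\begin{theorem}\label{convex}
Suppose in addition that $f$ is convex with a nonempty set $X^*$ of minimizers, and that $\dist(x_k,X^*)\le R$ for all $k$. Take $\Omega=\{x:f(x)\le f_0\}$. Then, for all $k\ge1$,
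\[
 f_k-\min f\le C\,\frac R{\sqrt k}\ \omega\Big(\frac{\ell_kR}{k^{3/2}}\Big).
\]
\end{theorem}
\begin{proof}
Write $h_k=f_k-\min f$. Consider one cycle, and let $z$ be the minimizer nearest to $x_b$. We show by induction that
\begin{equation}\label{cut}
 h_k\le\ip{p_k}{x_k-z}+\frac{f_a-f_k}{\rho\mu}\qquad(a\le k\le b).
\end{equation}
For $k=a$ this is convexity. If it holds for some $k<b$, then \eqref{descent} gives
\[
 h_{k+1}\le h_k\le\ip{p_k}{x_{k+1}-z}+\|p_k\|\|s_k\|+\frac{f_a-f_k}{\rho\mu}
 \le\ip{p_k}{x_{k+1}-z}+\frac{f_a-f_{k+1}}{\rho\mu}.
\]
Convexity also gives $h_{k+1}\le\ip{g_{k+1}}{x_{k+1}-z}$. Since $p_{k+1}\in[p_k,g_{k+1}]$, a convex combination of these two bounds proves \eqref{cut} for $k+1$.

Let $H_j=h_{k_j}$, and let $R_j>0$ be any bound for $\dist(x_k,X^*)$ in epoch $j$. For $0\le i\le j$, take the cycle of length $2^{j-i}$ supplied by Lemma \ref{epoch}. It has $F\le2^{-i}H_j$ and $h_b\ge H_{j+1}$. Applying \eqref{cut} with $k=b$ and \eqref{cycle} with $\delta=R_j$, we obtain
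\begin{equation}\label{rec}
 H_{j+1}\le C_2\big(R_j\varphi_{2^{j-i}}(R_j)+2^{-i}H_j\big).
\end{equation}

Take $R_j=R$ and put $\Phi_j=R\varphi_{2^j}(R)$. As $\Omega$ is convex, subdividing segments gives $\omega(\lambda t)\le\lceil\lambda\rceil\omega(t)$. In particular, $\omega$ is either finite everywhere or infinite for all $t>0$, and we may assume the former. Since $\ell_m$ is nondecreasing,
\[
 \Phi_j\le3\sqrt2\,\Phi_{j+1}\le5\Phi_{j+1}.
\]
Fix an integer $i\ge0$ with $C_22^{-i}\le1/10$. Then \eqref{rec} gives
\[
 H_{j+1}\le5^{i+1}C_2\Phi_{j+1}+H_j/10\qquad(j\ge i).
\]
The gradient vanishes on $X^*$, so for $j\le i$ we have $H_j\le h_0\le R\|g_0\|\le R\omega(R)\le\Phi_0\le5^i\Phi_j$. By induction,
\[
 H_j\le\max\{5^i,\ 2\cdot5^{i+1}C_2\}\,\Phi_j\qquad\text{for all }j.
\]
Finally, if $k\ge1$ lies in epoch $j$, then $2^j\le k\le10\cdot2^j$ by \eqref{kj}. Hence $h_k\le H_j$ and $\Phi_j\le32\sqrt{10}\,R\varphi_k(R)$, which completes the proof.
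\end{proof}

For a H\"older gradient the bound is $CLR^{1+\gamma}\ell_k^\gamma k^{-(1+3\gamma)/2}$. For any continuously differentiable convex function with a bounded level set, it is $o(k^{-1/2})$. It is also at most $CGR/\sqrt k$ under both options, however rough the gradient is.

\section{Examples and lower bounds}\label{sec:ex}
In this section, $\bar\omega:[0,\infty)\to[0,\infty)$ is any concave nondecreasing function that is positive on $(0,\infty)$.

\subsection{The role of uniform continuity}\label{sec:uc}
For $j\ge1$ put $\eta_j=e^{-j}/10$ and $z_j=j+\eta_j$. Let $f(x)=e^{-x}+\sum_j\psi_j(x)$, where $\psi_j$ is smooth, has compact support in $(j,j+1)$, satisfies $|\psi_j|\le1$, and is chosen so that
\[
 f(z_j)=e^{-j}+\eta_j,\qquad f'(z_j)=1.
\]
Then $f$ is smooth and bounded below. Consider the sequence $0,z_1,1,z_2,2,\dots$.

The step from $j-1$ to $z_j$ decreases $f$ by $(e-1.1)e^{-j}$, while $-g_ks_k\le(e+0.1)e^{-j}$. The step from $z_j$ to $j$ decreases $f$ by $\eta_j=-g_ks_k$. The derivative changes sign at each step. Thus all steps satisfy the standard Wolfe conditions for $\rho\le1/2$, and \eqref{angle} holds with $\mu=1$. Yet $g_k=1$ for every odd $k$. So \cite[Theorem 4.2]{LNZ} needs an additional hypothesis, such as the one in Theorem \ref{main}(i).

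\subsection{Methods with adequate directions only}
The next result covers the values $\nu=0.8$ and $\rho=0.1$ used in \cite{LNZ}.

\begin{proposition}
Let $\nu\ge5/8$, $\rho\le1/10$ and $k\ge1$. There are a convex $f\in C^1(\mathbb R^2)$ with $\omega\le\bar\omega$, and a run of MPRP with standard Wolfe steps and $R\le4$, such that $f_k-\min f\ge\bar\omega(1/k)/10$.
\end{proposition}
\begin{proof}
Let $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise. With $c=\bar\omega(1/k)/8$, set
\[
 f(u,w)=\frac{3c}kH(ku)+cH(w).
\]
Then $\omega(t)\le8c\min\{1,kt\}\le\bar\omega(t)$ by concavity. For $0\le i\le k$ let $x_i=((-1)^i/k,\ 2-2i/(3k))$. These points have $g_i=(3c(-1)^i,c)$, and $x_{i+1}=x_i-\alpha g_i$ with $\alpha=2/(3ck)$.

Each step decreases $f$ by $\alpha\|g_i\|^2/10$ and has $\ip{g_{i+1}}{-g_i}=8c^2>0$, so it is a standard Wolfe step. If $d_i=-g_i$, then \eqref{mprp} gives $b_i=1.8-2.88\nu\le0$, and hence $d_{i+1}=-g_{i+1}$. Thus MPRP generates this sequence. Finally, $f_k\ge cH(4/3)\ge\bar\omega(1/k)/10$ and $\min f=f(0)=0$. Since $f_0\le3c$, the level set lies in $\{|u|\le3/2,\ |w|\le7/2\}$, so $R\le4$.
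\end{proof}

No other rule for adequate directions achieves even the bound $CGR/\sqrt k$. We adapt the example used by Asl and Overton \cite{AO} for steepest descent.

\begin{proposition}
Consider any rule that selects adequate directions from the past iterates, values and gradients. For every $k$ there are a convex $f\in C^1(\mathbb R^2)$, and a run with standard Wolfe steps and $G,R\le2$, such that $f_k-\min f\ge\rho\mu/4$.
\end{proposition}
\begin{proof}
Let $c=\rho\mu/2$, $\phi(u,w)=|u|+c|w|$ and $x_0=(c/4,1)$. We construct iterates for $\phi$ with $u\ne0$ and $w\ge3/4$. Their gradients have norm at least $1$. If a path of steps satisfying \eqref{w1} has length $S$ and ends at $x$, then
\[
 2cS\le\phi(x_0)-\phi(x)\le c/4+cS.
\]
Hence $S\le1/4$, and $x$ has $w\ge3/4$.

At an iterate, a unit adequate direction $(d',d'')$ satisfies $\operatorname{sign}(u)d'\le-\mu+c\le-c$, so its ray meets an axis. The function is linear up to the first such point, so \eqref{w1} holds strictly there. By the previous paragraph, this point lies on $u=0$. Slightly beyond it, \eqref{w1} still holds and the directional derivative is $|d'|+cd''\ge0$. We take this Wolfe step.

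After $k$ steps, choose $0<\zeta\le c/8$ smaller than $|u|$ at all the iterates. In both terms of $\phi$, replace $|s|$ by $(s^2+\zeta^2)/(2\zeta)$ for $|s|<\zeta$. The resulting convex $C^1$ function $f$ has the same values and gradients at the iterates, and $G,R\le2$. Moreover $f_k-\min f\ge3c/4-\zeta\ge\rho\mu/4$.
\end{proof}

\subsection{Optimality for every concave modulus}
The following is the construction of Nemirovski and Yudin \cite{NY}, smoothed as by Guzm\'an and Nemirovski \cite{GuN} and scaled to a general modulus. It applies to Algorithm \ref{alg:main} with MPRP directions, and to every method \eqref{ncg} with any line search.

\begin{proposition}
Let $R>0$, $k\ge0$ and $n=k+1$. There is a convex $f\in C^1(\mathbb R^n)$ with $\omega\le\bar\omega$, whose level set $\{f\le f(0)\}$ has diameter at most $R$, with the following property. If $x_0=0$ and $x_{j+1}\in\operatorname{span}\{g_0,\dots,g_j\}$ for all $j$, then
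\[
 f_k-\min f\ge\frac R{512\sqrt n}\ \bar\omega\Big(\frac R{n^{3/2}}\Big).
\]
\end{proposition}
\begin{proof}
Let $\zeta=n^{-3/2}/4$ and $\eta=\zeta/4$. Writing $x^i$ for the coordinates of $x$, define
\[
 \phi(x)=\max\Big\{\max_{1\le i\le n}(x^i-i\zeta),\ \|x\|-2\Big\},\qquad
 E(x)=\min_z\Big\{\phi(z)+\frac{\|z-x\|^2}{2\eta}\Big\}.
\]
The function $\phi$ is convex and $1$-Lipschitz. We use the standard properties of its Moreau envelope: $E$ is convex, $\phi-\eta/2\le E\le\phi$, $\|\nabla E\|\le1$, and $\nabla E$ is $\eta^{-1}$-Lipschitz. The minimizing $z$ satisfies $\nabla E(x)=(x-z)/\eta\in\partial\phi(z)$.

Suppose that $x$ is supported on the first $j$ coordinates, and let $i\ge j+2$. Since $\|z-x\|\le\eta$, we have $z^i-i\zeta<z^{j+1}-(j+1)\zeta$, so the $i$th affine piece is inactive at $z$. The norm piece can be active only if $z\ne0$. Hence the $i$th coordinate of $\nabla E(x)$ is a nonnegative multiple of $z^i$. It also equals $-z^i/\eta$, so it vanishes. By induction, the $k$th iterate has last coordinate zero.

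At any point with last coordinate zero, $E\ge-n\zeta-\eta/2$. On the other hand, $\min E\le\phi(-n^{-1/2}(1,\dots,1))\le-n^{-1/2}$. The gap is therefore at least $1/(2\sqrt n)$. Also, $E(x)\le E(0)\le-\zeta$ implies $\|x\|\le2$.

Now let $t_0=Rn^{-3/2}$, $A=\bar\omega(t_0)/64$ and $f(x)=\frac{AR}4E(4x/R)$. This scaling preserves supports and gives the stated gap and diameter. By concavity, $\omega(t)\le A\min\{2,64t/t_0\}\le\bar\omega(t)$.
\end{proof}

\subsection{A regression problem with non-Lipschitz gradient}
The non-Lipschitz test problem of \cite{LNZ} is
\[
 f(x)=\tfrac12\|Ax-b\|^2+\tfrac\lambda2\sum_i|x^i|^{3/2},\qquad\lambda>0.
\]
On its bounded level set, $f$ is strongly convex and $\omega(t)=O(\sqrt t)$. We may therefore take $R_j=O(\sqrt{H_j})$ in \eqref{rec}, so that
\[
 R_j\varphi_m(R_j)=O\big(H_j^{3/4}\ell_m^{1/2}m^{-5/4}\big).
\]
Fix $i$ with $C_22^{-i}\le1/128$. Young's inequality gives $H_{j+1}\le H_j/64+O(\ell_{2^j}^22^{-5j})$ for $j\ge i$. By induction,
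\[
 f_k-\min f=O(\ell_k^2k^{-5}).
\]
This holds even if the minimizer has zero coordinates, in which case the gradient is not Lipschitz on any neighborhood of it.

\section{Conclusion}\label{sec:end}
An orthogonality test and one additional vector turn MPRP into a method that remains strongly convergent and attains the optimal convex rate for every concave modulus of continuity. The same run satisfies a Goldstein bound adapted to that modulus.

Our bounds count line searches rather than function evaluations, and we have not tested the method numerically. We do not know whether the logarithm under option (S) can be removed, and we have not proved a lower bound matching \eqref{holder} for $0<\gamma<1$.

\end{document}
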